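# EVERY QUERY POLICY FOR GAUSSIAN PROCESS BOLTZMANN SAMPLING CAN BE PARALLELIZED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian process (GP) surrogates learn a Boltzmann distribution from few energy evaluations by choosing each evaluation in light of the earlier ones. When an evaluation takes hours, waiting for this feedback dominates the running time. We show that almost none of the waiting is necessary. Take any sequential query policy, run it on a draw from the posterior, submit its queries to the true oracle as one batch, and repeat. For every GP prior and every temperature, $O(\Lambda\log\Lambda)$ batches match the Jeffreys error of the sequential run, up to any fixed factor above one and an additive $3\Lambda\delta$. Here $\Lambda=O(\log(N/\delta))$ for a domain of $N$ states, or one covered by $N$ states at resolution $\delta$. The number of batches does not depend on the policy, its length or the noise level. The result covers exact evaluations, derivative observations and Bayesian optimization. We show that $\Omega(\Lambda/\log\Lambda)$ batches can be necessary, and that the worst-case advantage of a sequential policy over a single batch is $\Theta(\Lambda)$. As a consequence, batches of exact energy values match arbitrary adaptive linear measurements with polylogarithmic overhead.

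## 1 INTRODUCTION

Many problems in chemistry, physics and Bayesian inference ask for samples from

$$p_\eta(dx)\propto\exp\big(-\eta E(x)\big)\,\mu(dx),$$

where each value of the energy $E$ comes from a long computation. Anonymous (2027) place a GP prior on the energy, let the posterior select the evaluations, and sample from the fitted surrogate. On low-dimensional targets, this takes far fewer evaluations than running a Markov chain or training a neural sampler.

Expensive evaluations are usually run side by side, so elapsed time depends on the number of *rounds* in which results come back. The guarantees of Anonymous (2027) assume one query per round. Their experiments use batches, selected by the kriging-believer heuristic. This leaves a basic question open: how many rounds does it take to obtain the accuracy of a sequential method?

Bounds in terms of the maximum information gain do not answer it. For the final error, such bounds are already attained by designs that ignore the observations (Vakili et al., 2021), although feedback can matter enormously. To locate the maximum of a Brownian path with error $\delta$, polylogarithmically many sequential queries suffice (Grill et al., 2018), while a single batch needs a power of $1/\delta$. We therefore compare with the actual error of a given policy under a given prior.

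Our method, GP-Replay, treats the policy as a black box. In each round it restarts the policy on a fresh posterior draw and sends the resulting queries to the true oracle. The simulated run may leave the real trajectory after one step and never return to it. Nevertheless, its queries are informative enough to reach the same accuracy in a nearly logarithmic number of rounds.

The choice of error is what makes this provable. Anonymous (2027) derive their acquisition from reverse KL divergence but score their experiments by Jeffreys divergence. The expected Jeffreys error of the fitted sampler has a simple form: it is the average prediction error at a sample from the true target. This form lets us compare a real run with a simulated one.

**Contributions.** All results assume a correctly specified GP prior.

- We prove that one simulated batch obtains a $1/\Lambda$ fraction of the improvement of any sequential policy, up to a small additive term (Theorem 1). Our main result is that $O(\Lambda\log\Lambda)$ batches obtain essentially all of it, at every temperature (Theorem 2).
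- We give a batch rule that uses only exact energy values and competes with the best sequential policy that may measure arbitrary linear functionals (Theorem 3).
- We show that the one-batch factor is optimal up to a constant, and the number of rounds up to a factor $\log^2\Lambda$, among all batch methods (Theorems 4 and 5).

## 2 RELATED WORK

Batch Bayesian optimization often fills a batch by imagining the pending observations. Kriging believer uses their predicted means (Ginsbourger et al., 2010), and other methods sample them (Snoek et al., 2012). The closest algorithmic precedent is simulation matching, which simulates a sequential policy under the posterior and selects a batch resembling its choices (Azimi et al., 2010). Bayesian algorithm execution also runs algorithms on posterior draws (Neiswanger et al., 2021). Simulating a policy is thus an existing idea. Our contribution is a guarantee for its repeated use.

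Existing guarantees for batched GP methods recover the regret *bounds* of sequential methods (Desautels et al., 2014; Kandasamy et al., 2018), in some cases with very few batches (Li & Scarlett, 2022; Ma et al., 2026). For Boltzmann targets, the final-error bounds of Anonymous (2027) and Qing et al. (2026) are sequential and have constants exponential in the inverse temperature. To our knowledge, no earlier result matches the error of an arbitrary sequential policy under an arbitrary GP prior in few rounds.

Comparisons of that kind are known in other settings. Adaptation does not help for linear problems under Gaussian priors (Wasilkowski & Woźniakowski, 1984), which corresponds to our high-temperature limit. For independent stochastic items, Gupta et al. (2017) bound adaptivity gaps by following a random path of the decision tree, with a logarithmic gap for maxima of nonnegative linear functions. Esfandiari et al. (2021) obtain polylogarithmically many rounds under adaptive submodularity. We assume neither independence nor diminishing returns, which Gaussian information need not have (Frazier & Powell, 2010).

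Our proof resamples the part of the input that a policy has read. This device comes from the analysis of decision trees (O'Donnell et al., 2005; see also Schramm & Steif, 2010). We use a Gaussian version in which all measured directions are partially resampled at once.

## 3 METHOD

We first define the error of a query policy and the quantity that controls the number of rounds. We then describe the two batch rules.

**Setup and objective.** Let $\mathcal X$ be a compact metric space with a probability measure $\mu$, and let $f=-E$. For a continuous function $h$, write

$$A_\eta(h)=\frac1\eta\log\int e^{\eta h}\,d\mu,\qquad S_\eta(h)(dx)=e^{\eta(h(x)-A_\eta(h))}\mu(dx).$$

We allow $\eta=\infty$. Then $A_\infty(h)=\max h$, and $S_\infty(h)$ is the point mass at a measurably selected maximizer.

A *query* returns a continuous linear functional of $f$ plus independent Gaussian noise of known variance, possibly zero. The path space is $C(\mathcal X)$ or a separable Banach space continuously embedded in it, so derivatives are allowed for smooth priors. A *policy* $\mathcal P$ is any randomized rule that makes at most $n$ queries, each depending on the previous answers.

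Let $m$ be the posterior mean when $\mathcal P$ stops, and draw $X\sim S_\eta(f)$. Define

$$D(\mathcal P)=\mathbb E\big[f(X)-m(X)\big],\qquad J(\mathcal P)=\mathbb E\big[A_\eta(f)-A_\eta(m)\big].\tag{1}$$

For finite $\eta$, expanding the log density ratios gives

$$\eta D(\mathcal P)=\mathbb E\big[D_{\rm KL}(S_\eta(f)\|S_\eta(m))+D_{\rm KL}(S_\eta(m)\|S_\eta(f))\big],$$

$$\eta J(\mathcal P)=\mathbb E\,D_{\rm KL}(S_\eta(m)\|S_\eta(f)).$$

Thus $D$ is the scaled Jeffreys error of the fitted sampler, and $J$ is its scaled reverse-KL error. No distribution computed from the same data has smaller expected reverse KL (Anonymous, 2027, Lemma 1). At $\eta=\infty$, $J$ is Bayesian simple regret, and $D$ is the simple regret of recommending the maximizer of a posterior draw.

**GP surrogate.** The prior has continuous paths, an arbitrary mean, and a kernel with $k(x,x)\le1$. Let $g\sim\mathcal{GP}(0,k)$ and fix $\delta\in(0,1]$. Let $N_\delta$ be the smallest size of the range of a measurable rounding map $x\mapsto[x]$ on $\mathcal X$ such that

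$$\mathbb E\sup_x|g(x)-g([x])|\le\delta.$$

Set

$$\Lambda=14\log(3N_\delta/\delta).\tag{2}$$

On a finite domain, $N_\delta\le|\mathcal X|$. For an RBF or Matérn kernel on $[0,1]^d$ with fixed hyperparameters, rounding to a grid gives $\Lambda=O(d\log(2d/\delta))$.

### 3.1 REPLAYING A SEQUENTIAL POLICY

**GP-Replay** repeats the following steps for $K$ rounds.

1. Draw a function $\tilde f$ from the current posterior.
2. Run $\mathcal P$ from its initial state on $\tilde f$, simulating any noise, and record its queries.
3. Submit these queries to the true oracle as one batch, and update the posterior with the true answers.

We denote this policy by $\mathcal R_K$, so that $\mathcal R_0$ makes no queries. Each $\tilde f$ is marginally a prior draw. Every batch therefore has the same law as the query list of $\mathcal P$, and inherits its costs and constraints.

**Theorem 1 (One batch; see Appendix A.3).** *For every policy $\mathcal P$ and every $\eta\in(0,\infty]$,*

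$$D(\mathcal R_0)-D(\mathcal P)\le\Lambda\big(D(\mathcal R_0)-D(\mathcal R_1)+2\delta\big).$$

**Theorem 2 (Parallelization; see Appendix A.4).** *Let $\alpha\in(0,1]$ and $K\ge\Lambda\log(16\Lambda^2/\alpha)$. For every policy $\mathcal P$ and every $\eta\in(0,\infty]$,*

$$D(\mathcal R_K)\le(1+\alpha)D(\mathcal P)+3\Lambda\delta.\tag{3}$$

*Moreover,*

$$J(\mathcal R_K)\le D(\mathcal R_K)\le(\Lambda+1)J(\mathcal P)+5\Lambda\delta.\tag{4}$$

The policy may be a lookahead rule, a Markov chain, the training loop of a neural sampler, or the Bayes-optimal plan. Bound (3) compares with a GP fitted to its data. Bound (4) also compares with whatever sampler the policy would itself return.

GP-Replay does not use $\eta$ or $\mu$, so the same batches satisfy the bounds for every temperature and reference measure. To make the additive term small in unscaled KL, one takes $\delta$ of order $1/(\eta\Lambda)$ times the desired accuracy. In the examples above, $\eta$ then enters $\Lambda$ only through its logarithm.

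Gaussianity is essential. Under a general prior, the trailing digits of each value could name the next state to inspect, with a large reward only at the end of the chain. On a large domain, a batch would then advance by about one link.

The proof rests on a coupling. Run $\mathcal P$ on $f$, resample the component it has learned, and call the result $f_0$. The function $f_0$ has the prior law and is independent of the run. The improvements made by the real run and by a replay turn out to be, respectively,

$$\eta^{-1}\mathbb E\,D_{\rm KL}(S_\eta(f)\|S_\eta(f_0))\qquad\text{and}\qquad\eta^{-1}\mathbb E\,D_{\rm KL}(S_\eta(f_0)\|S_\eta(f)).$$

We compare these two directions of KL by resampling the learned component only partially.

### 3.2 BATCHES OF ENERGY VALUES

Suppose now that $\eta<\infty$ and that only exact values of $f$ are available. For a covariance kernel $C$, write

$$d_C(x,y)^2=C(x,x)+C(y,y)-2C(x,y).$$

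**GP-Pivot** starts each round by fixing a law $\nu$ on pairs of states: draw $\tilde f$ from the posterior, then draw two independent states from $S_\eta(\tilde f)$. It sets a working covariance $C$ to the posterior covariance and repeats the following step $B$ times. Draw $(x,y)$ with probability proportional to $d_C(x,y)^2\nu(dx,dy)$, add both states to the batch, and condition $C$ on their values. It stops early if the weights vanish. The update of $C$ does not require the values, so the batch is evaluated only at the end.

This is randomly pivoted Cholesky (Deshpande et al., 2006; Chen et al., 2025) applied to energy differences. Qing et al. (2026) also weight posterior variance by the Gibbs measure of a posterior draw.

**Theorem 3 (Values match linear measurements; see Appendix A.5).** *Let $\alpha\in(0,1]$, $B=\lceil2n\Lambda/\alpha\rceil$ and $K\ge3\Lambda\log(21\Lambda/\alpha)$. After $K$ rounds, the error $D$ of GP-Pivot is at most*

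$$(1+2\alpha)\inf_{\mathcal P}D(\mathcal P)+5\Lambda\delta,$$

*where the infimum is over all sequential policies making $n$ arbitrary linear measurements.*

The total number of values is $O(n\Lambda^2\alpha^{-1}\log(\Lambda/\alpha))$. Counted per scalar measurement, forces, Hessian entries and integrals can save at most this overhead, even when combined with unlimited planning.

### 3.3 IMPLEMENTATION

GP-Replay does not need an entire posterior path. Each simulated answer can be drawn from the GP conditioned on the real data and on the simulated answers of the current round. The computation consists of $K$ runs of the policy and Gaussian conditioning on at most $Kn$ observations. GP-Pivot additionally needs samples from its weighted pair distribution, which require computation but no oracle calls.

## 4 LOWER BOUNDS

Two standard priors show that the bounds are close to optimal. Both use point evaluations, uniform $\mu$ and $\eta=\infty$. The conclusions persist for sufficiently large finite $\eta$. Below, $c>0$ denotes an absolute constant, and Appendix B gives the proofs.

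### 4.1 INDEPENDENT STATES

**Theorem 4.** *Take $N$ independent standard Gaussian rewards, observed with noise variance $\lceil\log N\rceil$. For large $N$, a sequential policy with $18N$ queries reduces $D$ by at least $c\sqrt{\log N}$. Every single batch of $18N$ queries reduces it by at most $26/\sqrt{\log N}$.*

With $\delta=1/N$, we have $\Lambda=\Theta(\log N)$. The factor in Theorem 1 therefore has the right order, even if the replay is replaced by the best batch.

### 4.2 BROWNIAN MOTION

**Theorem 5.** *Take Brownian motion on $[0,1]$ with exact evaluations, so that $\Lambda=\Theta(\log(1/\delta))$. For small $\delta$, a sequential policy with $n=O(\Lambda^3)$ queries has $D\le\delta$. Every policy that attains $J\le\sqrt\delta$ with $K$ batches of at most $B$ queries satisfies*

$$K\ge c\Lambda/\log(2B).$$

Since $J\le D$, any method with guarantee (3) needs $\Omega(\Lambda/\log\Lambda)$ rounds here, even with batches of size polynomial in $n$.

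## 5 DISCUSSION

**Cost trade-off.** GP-Replay reduces $n$ rounds to $K$ and multiplies the number of evaluations by $K$. It is useful when evaluations can run concurrently and the sequential run is long. In the worst case over priors, the number of rounds needed is $\Lambda$, up to factors of $\log\Lambda$.

**Limitations.** The guarantees are expectations under a correctly specified prior. For reverse KL and ordinary simple regret, (4) loses a factor $\Lambda+1$, and we do not know whether another method with few rounds avoids this loss. On a cube, $\Lambda$ grows with the dimension, and our lower bound on rounds does not show that this growth is needed. The constants are not optimized, and we report no experiments.

## AI STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been machine-checked.

## A GP REPLAY THEORY

We first show that the component learned by a policy can be resampled without changing the law of the function. From this we obtain a comparison lemma, which gives two bounds on the error after one replay. Iterating those bounds proves the theorems.

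**Model and common notation.** We use the standard form of Gaussian conditioning. After adaptively chosen queries, the posterior is a GP. Its covariance is reduced by a positive-semidefinite kernel of rank at most the number of queries. This kernel is determined by the list of queries, regardless of how they were chosen.

In Sections A.1 and A.2, $f\sim\mathcal{GP}(m,\Sigma)$, where $m$ is any continuous function and $\Sigma$ is any posterior covariance of the prior $k$. Put

$$L^2=4\log(3N_\delta/\delta),$$

so that $L>2$ and $\Lambda=3.5L^2>15$.

All temperatures can be treated as maximization through the Gumbel-max construction (Maddison et al., 2014). For finite $\eta$, let $x_i$ be independent draws from $\mu$, let $\Gamma_i$ be the arrival times of a unit-rate Poisson process, and set $c_i=-\eta^{-1}\log\Gamma_i$. These *candidates* $(x_i,c_i)$ are independent of everything else. Write $h(i)=h(x_i)$ and

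$$F(h)=\max_i\{h(i)+c_i\},\qquad I(h)=\arg\max_i\{h(i)+c_i\}.$$

By the Poisson mapping theorem, $\min_i\Gamma_ie^{-\eta h(i)}$ is exponential with rate $\int e^{\eta h}d\mu$, and the state attaining it has law $S_\eta(h)$. Hence $\mathbb EF(h)-A_\eta(h)$ is a constant independent of $h$. For $\eta=\infty$, the candidates are all the states, with zero offsets. In both cases, (1) holds with $F$ in place of $A_\eta$ and $I(f)$ in place of $X$.

### A.1 RESAMPLING THE LEARNED COMPONENT

**Definition 1 (Splitting).** *A splitting of $f$ is a $\sigma$-field $\mathcal Y$ given which $f\sim\mathcal{GP}(m+a,\Sigma-Q)$, where $Q$ is the covariance of a continuous GP. Write $f=m+a+b$. The gain of the splitting is $G=\mathbb E\,a(I(f))$.*

The transcript of any policy is a splitting. The learned component $a$ and its kernel $Q$ are both random, and $a$ need not be Gaussian. By (1), $G$ is the expected decrease in $D$.

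We have $\mathbb Ea=0$. For a finite linear combination $\ell$ of point evaluations, computing $\mathbb Ee^{\ell(f-m)}$ by conditioning on $\mathcal Y$ also gives

$$\mathbb E\exp\big(\ell(a)-\tfrac12Q(\ell,\ell)\big)=1.\tag{A.1}$$

**Lemma 1 (Partial resampling).** *Given $f$ and $\mathcal Y$, draw $z\sim\mathcal{GP}(0,Q)$. For every $\rho\in[0,1]$,*

$$f_\rho=m+\rho a+\sqrt{1-\rho^2}\,z+b$$

*has the same law as $f$. Moreover, $f_0$ is independent of $\mathcal Y$, and $G\ge0$.*

*Proof.* Given $\mathcal Y$, the process $f_\rho$ is Gaussian with mean $m+\rho a$ and covariance $\Sigma-\rho^2Q$. At $\rho=0$, this law does not depend on $\mathcal Y$. In general, applying (A.1) to $\rho\ell$ gives

$$\mathbb Ee^{\ell(f_\rho-m)}=e^{\Sigma(\ell,\ell)/2}\,\mathbb Ee^{\rho\ell(a)-\rho^2Q(\ell,\ell)/2}=e^{\Sigma(\ell,\ell)/2},$$

which identifies the law. Finally, evaluate $f_0=f-a+z$ at $I=I(f)$. Since $\mathbb Ez(I)=0$, we obtain $\mathbb EF(f)=\mathbb EF(f_0)\ge\mathbb EF(f)-G$. □

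In particular, additional queries never increase $D$. They never increase $J$ either, by Jensen's inequality and the convexity of $A_\eta$.

The next lemma bounds the increments of $a$ by the corresponding increments of $Q$. Its proof uses the method of mixtures (de la Peña et al., 2004).

**Lemma 2 (Uniform increments).** *Every splitting satisfies*

$$\mathbb E\sup_{x,y}\big\{a(x)-a(y)-L\,d_Q(x,y)\big\}\le6L\delta.$$

*Proof.* Fix $x,y$ in the range of the rounding map. Put $U=a(x)-a(y)$ and $W^2=d_Q(x,y)^2+\delta^2$. Since $Q\preceq k$, we have $W^2\le5$. Apply (A.1) to $\theta$ times this increment and integrate over $\theta\sim\mathcal N(0,\delta^{-2})$. This gives

$$\mathbb E\big[(\delta/W)\,e^{U^2/(2W^2)}\big]=1.$$

The inequality $(v-L)_+\le L^{-1}e^{(v^2-L^2)/2}$, used with $v=U/W$, now yields

$$\mathbb E(U-LW)_+\le\frac{5e^{-L^2/2}}{L\delta}\le\frac{\delta}{N_\delta^2}.$$

The sum over all rounded pairs is at most $\delta$.

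It remains to account for rounding. Adding an independent $\mathcal{GP}(0,k-\Sigma)$ to $f-m$ produces the centered prior, and $a=\mathbb E[f-m\mid\mathcal Y]$. Two applications of Jensen's inequality therefore give $\mathbb E\sup_x|a(x)-a([x])|\le\delta$. Also,

$$d_Q(x,[x])\le d_k(x,[x])=\sqrt{\pi/2}\;\mathbb E|g(x)-g([x])|\le\sqrt{\pi/2}\,\delta.$$

Using $W\le d_Q+\delta$ and the triangle inequality, the total is at most $3\delta+(1+\sqrt{2\pi})L\delta\le6L\delta$. □

### A.2 COMPARING TWO CANDIDATES

Suppose that some candidate is almost optimal for $f$ but receives no benefit from $a$ on average. If the gain is large, Lemma 2 places this candidate far from the maximizer in $d_Q$. Partial resampling would then raise the expected maximum by letting us choose between the two. Lemma 1 rules this out.

**Lemma 3 (Two candidates).** *Let $I'$ be a random candidate with $\mathbb Ea(I')=0$, and let $r=\mathbb E[F(f)-f(I')-c_{I'}]$ be finite. Then*

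$$G\le\Lambda(r+2\delta).$$

*Proof.* Put $I=I(f)$ and $\bar d=\mathbb E\,d_Q(I,I')$. Lemma 2 gives

$$G=\mathbb E[a(I)-a(I')]\le L\bar d+6L\delta.\tag{A.2}$$

Form $f_\rho$ with a fresh $z$, conditionally independent of all the preceding variables given $Q$. Let $u(i)=f(i)-(1-\rho)a(i)+c_i$. Then

$$F(f_\rho)\ge\max_{i\in\{I,I'\}}\big\{u(i)+\sqrt{1-\rho^2}\,z(i)\big\}.$$

The maximum of two numbers is their average plus half their absolute difference. For a centered Gaussian $\xi$ and a constant $v$, we have $\mathbb E|v+\xi|\ge\mathbb E|\xi|$. Averaging first over $z$ therefore gives

$$\mathbb EF(f_\rho)\ge\tfrac12\mathbb E[u(I)+u(I')]+\tfrac12\sqrt{1-\rho^2}\sqrt{2/\pi}\;\bar d.$$

By Lemma 1, the left side is $\mathbb EF(f)$. On the right, $\mathbb Eu(I)=\mathbb EF(f)-(1-\rho)G$ and $\mathbb Eu(I')=\mathbb EF(f)-r$. Consequently,

$$\sqrt{1-\rho^2}\sqrt{2/\pi}\;\bar d\le(1-\rho)G+r.\tag{A.3}$$

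Choose $\rho=(1-t^2)/(1+t^2)$ with $t=1/(L\sqrt{2\pi})$. Then (A.3) becomes

$$L\bar d\le G/2+(\pi L^2/2+1/4)\,r.$$

Substituting into (A.2) gives $G\le(\pi L^2+1/2)r+12L\delta$. Since $r\ge0$ and $L>2$, this is at most $\Lambda(r+2\delta)$. □

A first application compares the two errors in (1). It also limits how fast $J$ grows when the uncertainty is scaled up.

**Lemma 4 (Comparison and scaling).** *Let $h\sim\mathcal{GP}(0,\Sigma)$ and $j(s)=\mathbb E[F(m+sh)-F(m)]$. Then*

$$j(1)\le\mathbb E\,h(I(m+h))\le\Lambda\big(j(1)+2\delta\big),\tag{A.4}$$

*and, for every $s\ge1$,*

$$j(s)-j(1)\le s^\Lambda\big(j(1)+3\delta\big).\tag{A.5}$$

*In particular, $J(\mathcal P)\le D(\mathcal P)\le\Lambda(J(\mathcal P)+2\delta)$ for every policy.*

*Proof.* The first inequality in (A.4) follows by bounding $F(m)$ from below at the candidate $I(m+h)$. For the second, use the splitting that reveals all of $f=m+h$, so that $a=h$ and $Q=\Sigma$. Apply Lemma 3 with $I'=I(m)$, for which $\mathbb Eh(I')=0$ and $r=j(1)$.

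The function $j$ is convex, with subgradient $\mathbb Eh(I(m+sh))$ at $s$. Apply (A.4) with mean $m/s$ and inverse temperature $s\eta$, which divides the offsets by $s$. This gives $j'(s)\le\Lambda(j(s)/s+2\delta)$ for almost every $s\ge1$.

Since $\Lambda\ge3$, the function $w(s)=j(s)+3\delta s$ satisfies $sw'(s)\le\Lambda w(s)$ almost everywhere. Hence $w(s)\le s^\Lambda w(1)$, which implies (A.5). The last claim follows by averaging (A.4) over the final posterior of $\mathcal P$. □

### A.3 ONE REPLAY

We obtain two bounds on the next error. The first gives linear convergence toward $D(\mathcal P)$. The second gives faster progress while the current error is much larger than $J(\mathcal P)$.

**Proposition 1.** *Let $\mathcal B$ be any policy, and let $\mathcal B^+$ run $\mathcal B$ followed by one replay of $\mathcal P$. Then*

$$D(\mathcal B^+)\le D(\mathcal B)-\frac{D(\mathcal B)-D(\mathcal P)}{\Lambda}+2\delta,\tag{A.6}$$

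*and, for every $s\ge1$,*

$$sD(\mathcal B^+)\le D(\mathcal B)+s^\Lambda\big(J(\mathcal P)+3\delta\big).\tag{A.7}$$

*Proof.* Let $\mathcal B\vee\mathcal P$ run both policies on the true function, with independent noise and randomization, and pool their data. Neither policy sees the other's answers, so their order is immaterial. Running $\mathcal P$ first and using monotonicity gives

$$D(\mathcal B\vee\mathcal P)\le D(\mathcal P),\qquad J(\mathcal B\vee\mathcal P)\le J(\mathcal P).\tag{A.8}$$

Now condition on the history of $\mathcal B$, with posterior $\mathcal{GP}(m,\Sigma)$ and current error $D$. A real run of $\mathcal P$ gives a splitting $f=m+a+b$ with gain $G$. Form $f_0=m+z+b$ as in Lemma 1, and put $I_0=I(f_0)$.

These variables also describe a replay. Its query list has the same law as that of the real run, so its covariance reduction has the law of $Q$. However, the list is independent of the true function. Given the list, the mean update and the residual are therefore independent centered GPs with covariances $Q$ and $\Sigma-Q$. This is the conditional law of $(z,b)$. The expected error $D^+$ after the replay thus satisfies

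$$D^+=\mathbb Eb(I_0),\qquad D-D^+=\mathbb Ez(I_0).$$

Since $I_0$ is independent of $\mathcal Y$, we have $\mathbb Ea(I_0)=0$. Using $f=f_0+a-z$ and $\mathbb EF(f_0)=\mathbb EF(f)$, we obtain

$$\mathbb E[f(I_0)+c_{I_0}]=\mathbb EF(f)-(D-D^+).\tag{A.9}$$

Lemma 3 now gives $G\le\Lambda(D-D^++2\delta)$. Averaged over histories, $G$ equals $D(\mathcal B)-D(\mathcal B\vee\mathcal P)$. Together with (A.8), this proves (A.6).

For the second bound, scale up the residual and evaluate at the same candidate. By (A.9),

$$\mathbb EF(m+a+sb)-\mathbb EF(f)\ge-(D-D^+)+(s-1)\mathbb Eb(I_0)=sD^+-D.$$

Apply (A.5) to the left side conditionally on $\mathcal Y$, with mean $m+a$ and covariance $\Sigma-Q$. After averaging over both histories, it is at most $s^\Lambda(J(\mathcal B\vee\mathcal P)+3\delta)$. Using (A.8) proves (A.7). □

Theorem 1 is (A.6) with $\mathcal B=\mathcal R_0$.

### A.4 REPEATED REPLAY

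*Proof of Theorem 2.* Write

$$D_t=D(\mathcal R_t),\qquad\bar J=J(\mathcal P)+3\delta,\qquad v_t=D_t/(\Lambda\bar J).$$

The sequence $D_t$ is nonincreasing. Since $D_0\le\mathbb E\sup g\le\sqrt{2\log N_\delta}+\delta\le\Lambda$, we have $v_t\le1/\delta\le e^{\Lambda/14}$.

We first bring the error down to order $\Lambda\bar J$. While $v_t\ge1$, use (A.7) with $s=v_t^{1/\Lambda}$. This gives

$$v_{t+1}\le(1+1/\Lambda)\,v_t^{1-1/\Lambda},\tag{A.10}$$

and hence $\log v_{t+1}-1\le(1-1/\Lambda)(\log v_t-1)$. After $\lceil\Lambda\log\Lambda\rceil$ rounds, we therefore have $v_t\le e^2<8$.

Next, (A.6) shows that the positive part of $D_t-D(\mathcal P)-2\Lambda\delta$ contracts by a factor $1-1/\Lambda$ in each round. It is now at most $8\Lambda\bar J$, so another $\lceil\Lambda\log(8\Lambda/\alpha)\rceil$ rounds reduce it to $\alpha\bar J$. The two phases use at most $\Lambda\log(16\Lambda^2/\alpha)$ rounds in total. Thus

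$$D_K\le D(\mathcal P)+\alpha J(\mathcal P)+3\Lambda\delta.$$

The two comparisons between $J$ and $D$ in Lemma 4 give (3) and (4). □

### A.5 GP-PIVOT

We show that one pivoted batch is almost as good as a replay of any $n$-query policy. The preceding iteration then applies with a small perturbation.

*Proof of Theorem 3.* Fix a policy $\mathcal P$. Condition on the history of GP-Pivot, with posterior covariance $\Sigma$ and current error $D$.

Suppose that a fixed batch leaves a residual $b$ with covariance $C$. Then $b$ and $f$ are jointly Gaussian, with $\operatorname{Cov}(b(x),f(y))=C(x,y)$. Gaussian integration by parts for each $x$ gives the error after this batch:

$$\mathbb E\int b(x)\,S_\eta(f)(dx)=\eta\int\big(C(x,x)-C(x,y)\big)\,\nu(dx,dy)=\frac\eta2\int d_C^2\,d\nu.\tag{A.11}$$

Let $T_C$ be the covariance operator on $L^2(\nu)$ of the process $(x,y)\mapsto\sqrt{\eta/2}\,(b(x)-b(y))$. The error in (A.11) is $\operatorname{tr}T_C$, and $D=\operatorname{tr}T_\Sigma$. We may assume $D>0$, since otherwise every batch leaves error zero.

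Let $\tau$ be the sum of the eigenvalues of $T_\Sigma$ beyond the largest $n$. Any $n$ linear measurements change $T_\Sigma$ by an operator of rank at most $n$. By eigenvalue interlacing, the error after a replay of $\mathcal P$ is at least $\tau$.

Consider a pivot step with working operator $T$, whose kernel we also denote by $T$. Conditioning on the difference at a pair $w$ reduces the trace by

$$\frac{\int T(w,w')^2\,\nu(dw')}{T(w,w)}.$$

Conditioning on both values reduces it at least as much. The pair is drawn with density $T(w,w)/\operatorname{tr}T$, so the expected reduction is at least $\operatorname{tr}T^2/\operatorname{tr}T$.

Since $T\preceq T_\Sigma$, its largest $n$ eigenvalues sum to at least $\operatorname{tr}T-\tau$. By Cauchy–Schwarz, the expected reduction is at least $(\operatorname{tr}T-\tau)_+^2/(nD)$. Let $e_i$ be the expected trace after $i$ pivots, minus $\tau$. Jensen's inequality gives

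$$e_{i+1}\le e_i-(e_i)_+^2/(nD).$$

While the terms remain positive, $1/e_i$ increases by at least $1/(nD)$ per step. Hence $e_B\le nD/B\le\alpha D/(2\Lambda)$.

Let $D_t$ now denote the error of GP-Pivot after $t$ rounds, and define $\bar J$ and $v_t$ as before. We have shown that $D_{t+1}$ exceeds the error of a replay from the same history by at most $\alpha D_t/(2\Lambda)$. Since $v_t^{1/\Lambda}\le e^{1/14}<2$, inequality (A.10) holds with $1+2/\Lambda$ in place of $1+1/\Lambda$. After $\lceil\Lambda\log\Lambda\rceil$ rounds, this gives $v_t\le e^3<21$.

Similarly, (A.6) becomes

$$D_{t+1}\le\Big(1-\frac{1-\alpha/2}{\Lambda}\Big)D_t+\frac{D(\mathcal P)+2\Lambda\delta}{\Lambda}.$$

The fixed point is at most $(1+\alpha)(D(\mathcal P)+2\Lambda\delta)$, and the contraction factor is at most $1-1/(2\Lambda)$. Another $\lceil2\Lambda\log(21\Lambda/\alpha)\rceil$ rounds reduce the excess to $\alpha\bar J$. The total is at most $K$ rounds, and the resulting error is at most $(1+2\alpha)D(\mathcal P)+5\Lambda\delta$. GP-Pivot does not depend on $\mathcal P$, so we may take the infimum. □

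## B PROOFS OF THE LOWER BOUNDS

### B.1 INDEPENDENT STATES

The sequential policy abandons unpromising states early, as in sequential tests for sparse recovery (Malloy & Nowak, 2014).

*Proof of Theorem 4.* Let $\lambda=\lceil\log N\rceil$, let $X$ be the best state, and put $D_0=\mathbb Ef(X)\le\sqrt{2\lambda}$. Suppose that a batch queries state $i$ exactly $n_i$ times. Given $f$, its posterior mean at $i$ has expectation $n_if(i)/(n_i+\lambda)$. By symmetry, its gain is

$$\sum_i\frac{n_i}{n_i+\lambda}\,\mathbb E\big[f(i)\mathbf 1\{X=i\}\big]\le\frac{18N}{\lambda}\cdot\frac{D_0}N\le\frac{26}{\sqrt\lambda}.$$

Averaging covers randomized batches.

For the sequential policy, let $V_{i,t}$ be the sum of the first $t$ observations at state $i$, divided by $\sqrt\lambda$. Query each state until $V_{i,t}<t/2$ or $t=\lambda$, and halt if the budget runs out. For $t\le\lambda$, the variable $V_{i,t}$ is a centered Gaussian with variance at most $2t$. Without the budget limit, the query counts are therefore independent, bounded by $\lambda$, and have mean at most $\sum_{t\ge0}e^{-t/16}<17$. By Chebyshev's inequality, the budget suffices with probability $1-o(1)$.

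After $t$ queries, the posterior mean is $a(i)=\sqrt\lambda\,V_{i,t}/(t+\lambda)$. With probability $1-o(1)$, we have $f(X)\ge\sqrt\lambda$. The standardized noise at $X$ is independent of $f$, and with positive constant probability its partial sums stay above $-t/2$ for all $t\ge1$. When all three events occur, $X$ receives $\lambda$ queries and $a(X)\ge\sqrt\lambda/4$.

On every outcome, the sum at a state is nonnegative before its last query. The negative part of $a(X)$ is thus at most $\lambda^{-1/2}$ times the largest absolute value among the first $\lambda$ increments of $V_{X,t}$. Its expectation is $O(\sqrt{\log\lambda/\lambda})$. Hence the gain $\mathbb Ea(X)$ is at least $c\sqrt\lambda$. □

### B.2 BROWNIAN MOTION

The sequential policy is a branch-and-bound search in the spirit of Grill et al. (2018). We include its analysis because we need a fixed budget.

*Proof of Theorem 5.* Put $H=\lceil4\log_2(1/\delta)\rceil$ and $w=4\sqrt H$. By the reflection principle and a union bound, with probability $1-O(2^{-H})$ the path oscillates by at most $w2^{-h/2}$ on every dyadic interval of every level $h\le H$.

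Start with the interval $[0,1]$. At level $h$, evaluate the left endpoints of the current intervals. Keep those within $w2^{-h/2}$ of the best of these values, and bisect them. On the event above, an interval containing the maximizer is always kept. Every kept endpoint is then within $2w2^{-h/2}$ of $\max f$.

To count these endpoints, consider the Gaussian random walk $V_i=2^{h/2}f(i2^{-h})$ for $0\le i<2^h$. Call an index *high* if its value is within $2w$ of the maximum of the walk. If $i_0$ is the first high index, the walk never exceeds $V_{i_0}+2w$, and every high index has value at least $V_{i_0}-2w$.

Fix a possible value of $i_0$. From any later visit to $[V_{i_0}-2w,\infty)$, the walk exceeds $V_{i_0}+2w$ after $w^2$ further steps with probability at least $p_0=\mathbb P(\mathcal N(0,1)>4)$. More than $jw^2$ high indices require $j$ such trials, on disjoint time intervals, to fail. By the strong Markov property, this has probability at most $(1-p_0)^j$.

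Take $j$ to be a large multiple of $H$ and sum over $i_0$ and $h$. With probability $1-O(2^{-H})$, every level keeps $O(H^2)$ intervals. We can therefore halt the policy after $O(H^3)$ queries. Since $\mathbb E(\max f)^2=1$, Cauchy–Schwarz on the failure event gives $J=O(w2^{-H/2})=O(\sqrt H\delta^2)$. Lemma 4 at resolution $\delta^2$ then gives $D=O(H^{3/2}\delta^2)\le\delta$.

For the lower bound, fix a batch policy and put $q=1/(3B+3)$. Let $U_0=(0,1)$. Once batch $t+1$ is selected, divide the middle third of $U_t$ into $B+1$ equal open intervals. Let $U_{t+1}$ be the first that contains no query.

Let $\mathcal G_t$ contain the policy's random seed, $U_t$, and the path outside $U_t$. This information determines the first $t$ rounds and the interval $U_{t+1}$. By induction, the path inside $U_t$ is a Brownian bridge given $\mathcal G_t$. Write $M_t$ for the maximum outside $U_t$. Call $U_t$ *live* if both of its endpoint values are at least $M_t-\sqrt{|U_t|}$. The interval $U_0$ is live with constant probability.

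Suppose that $U_t$ is live, and rescale so that its length is one and $M_t=0$. Its endpoint values lie in $[-1,0]$. With constant probability, the value at the left endpoint of $U_{t+1}$ lies in $[2,3]$. Given this value, the increment across $U_{t+1}$ has mean $O(q)$ and variance $\Theta(q)$. With constant probability, it is at most $\sqrt q/2$ in absolute value.

On these events, let $v$ be the smaller endpoint value of $U_{t+1}$ plus $\sqrt q$. The two flanking bridges are conditionally independent and have length at most one. Each has its endpoints at least $1$ and $\sqrt q/2$ below $v$. By the reflection formula, each stays below $v$ with probability at least $1-e^{-\sqrt q}\ge\sqrt q/2$. If both do, $U_{t+1}$ is live. Hence $U_K$ is live with probability at least $c(cq)^K$.

Finally, the maximum of $\mathbb E[f\mid\mathcal G_K]$ is $M_K$. When $U_K$ is live, $\mathbb E[\max f\mid\mathcal G_K]\ge M_K+cq^{K/2}$. Since $\mathcal G_K$ contains all of the policy's information, Jensen's inequality gives

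$$J\ge c(cq)^Kq^{K/2}.$$

For small $\delta$, the requirement $J\le\sqrt\delta$ forces $K\ge c\log(1/\delta)/\log(2B)$. □

**Finite temperatures.** In Theorem 4, the gains of the sequential policy and of the finitely many batch allocations converge as $\eta\to\infty$. In Theorem 5, a function $h$ with modulus of continuity $\omega_h$ satisfies

$$0\le\max h-A_\eta(h)\le\omega_h(r)+\eta^{-1}\log(1/r),\qquad 0<r\le1.$$

Every posterior mean $m$ has $\mathbb E\omega_m(r)\le\mathbb E\omega_f(r)$. Thus $J$ converges to its zero-temperature value uniformly over policies, and Lemma 4 controls $D$ as before. Both conclusions therefore hold for sufficiently large finite $\eta$.
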